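# Optimal Message Complexity of Distributed Constrained Convex Optimization by Broadcast and by Gossip over Large Networks

Claude

*Autonomous unpublished manuscript*

We study how many messages $n$ agents need in order to minimize a sum of private convex functions on $\mathbb R^d$ to high accuracy, when their constraint sets are available only through random projections. We determine this number up to logarithmic factors on every network whose size exceeds its diameter by a factor polynomial in $d$ and those logarithms. It is $n\sqrt d$ for pairwise gossip and $n+\gamma\sqrt d$ for local broadcast, where $\gamma$ is the domination number of the network. Broadcast therefore saves a factor of $\min\{\sqrt d,n/\gamma\}$. The upper bounds require no smoothness or strong convexity. The lower bounds allow messages of unlimited length and polynomially many local oracle calls. As a consequence, for large $n$ the first-order oracle complexity of minimizing a sum of $n$ nonsmooth convex functions is $\tilde\Theta(n\sqrt d)$, whereas cutting-plane methods use $\tilde O(nd)$ calls.

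## 1. Introduction

In distributed estimation, learning, and resource allocation, agents minimize a sum of local costs subject to local constraints. When a constraint set has very many components, an agent can project onto randomly drawn ones [1, 2]. The agents may communicate by gossip, where a message reaches one neighbor [3, 4], or by broadcast, where it reaches all neighbors [5, 6].

Zhu et al. [7] combine random projection with broadcast. They motivate this choice by arguing that the advantage of broadcast over gossip in consensus should carry over to optimization. Their theorems concern almost sure convergence and constant-stepsize errors, and do not compare the two protocols. This leaves the question of how much communication broadcast can actually save.

We answer the question at high accuracy, where the cost should depend only logarithmically on the error $\varepsilon$. Subgradient methods, including the optimal ones in [8], depend polynomially on $1/\varepsilon$. To our knowledge, the best published bound for general convex functions comes from cutting-plane methods, which consult every agent $\tilde O(d)$ times and use $\tilde O(nd)$ messages; see [9]. Improvements are known for functions of few coordinates [10, 11] and for regression [9, 11]. For well-conditioned linear programs, Ghadiri et al. [11] use an interior-point method to communicate $\tilde O(nd^{3/2}+d^2)$ numbers. For large $n$, the lower bounds in [9, 11, 12] amount to about one vector per agent.

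This paper makes the following contributions.

- (i) We minimize a sum of $m$ arbitrary Lipschitz convex functions with $\tilde O(m\sqrt d+\operatorname{poly}(d))$ oracle calls.
- (ii) On a network of diameter $D$, we solve the constrained problem with $\tilde O(n\sqrt d)$ gossip messages or $\tilde O(n+\gamma\sqrt d)$ broadcasts, plus $\tilde O(D\operatorname{poly}(d))$ in each case.
- (iii) We prove that the leading terms in (i) and (ii) are optimal up to logarithmic factors.

The main idea is to build an interior-point barrier from a small random sample of the agents and to leave all other agents out of it. In the geometry of this barrier, almost every other agent is nearly affine. A logarithmic number of random test points identifies the exceptions, so each of the $\tilde O(\sqrt d)$ steps needs only a few passes over the network.

Several ingredients come from earlier work.

- Controlling violated constraints through a random sample is Clarkson's idea [13].
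- Stored tangents are borrowed from variance reduction [14], and sampling within a small ball after one full pass appears in [15].
- We use the entropic barrier [16, 17], its connection with annealing [18, 19], and proximal path following [20].
- The lower bound distributes Nemirovski's chain [21] over the network and hides it with a simplified version of the wall of Bubeck et al. [22].

Section 2 describes the problem, the algorithm, and the assumptions. Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $B$ is the closed unit ball of $\mathbb R^d$. Logarithms are natural, and $0<\varepsilon\le1/2$. The domination number $\gamma$ is the least size of a set of agents that contains or is adjacent to every agent. A tilde hides powers of $L=\log(2ndc/\varepsilon)$, where $c$ is defined in Assumption 3.

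## 2. Algorithm Description and Assumptions

The agents $1,\dots,n$ are the vertices of an undirected graph. They solve

$$\text{minimize }\ \phi(x)=\sum_{i=1}^n\phi_i(x)\quad\text{subject to }\ x\in\mathcal X=\bigcap_{i=1}^n\bigcap_{\omega\in\Theta_i}\mathcal X_i^\omega. \tag{1}$$

Let $\phi^*$ be the optimal value. A point $x$ is an *$\varepsilon$-solution* if $|\phi(x)-\phi^*|\le n\varepsilon$ and $\operatorname{dist}(x,\mathcal X)\le\varepsilon$.

A protocol runs for finitely many time slots. In a slot, an agent may compute, call its oracles, and send a message. The message reaches one chosen neighbor under gossip and all neighbors under broadcast. The protocol *solves* (1) if, on every instance, agent 1 outputs an $\varepsilon$-solution with probability at least $2/3$. Its cost is the worst-case total number of messages.

### 2.1. Algorithm Description

We describe the algorithm for the problem

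$$f^*=\min_{y\in B}f(y),\qquad f=\sum_{J=1}^m f_J. \tag{2}$$

The $f_J$ are convex on $\mathbb R^d$, vanish at $0$, and have Lipschitz constants whose sum is at most 1. An oracle call returns $f_J(y)$ and a subgradient $\nabla f_J(y)$ that depends only on $y$. In Section 4, each $f_J$ will be the penalized cost of a group of agents.

We choose a small absolute constant $\rho$, then a large constant $C_1$, and then a large constant $C_2$. Set

$$\nu=d+1,\quad L_0=\log(2md/\varepsilon),\quad \tau=\lceil C_1L_0\rceil,\quad M=\lceil C_2dL_0\rceil,$$
$$P=m^{1/3},\quad \lambda=PM^8,\quad \zeta=\varepsilon/(12\nu\lambda).$$

Fix a $\zeta$-net $\mathcal N\subset B$ with at most $(3/\zeta)^d$ points.

First, put each index in a set $S$ independently with probability $1/P$. Define

$$g=\sum_{J\in S}f_J,\qquad \mathcal K=\{(y,t):y\in B,\ g(y)\le t\le3\},\qquad H(y,t)=t+\sum_{J\notin S}f_J(y).$$

Then $f(y)\le H(y,t)$ on $\mathcal K$, and $\min_{\mathcal K}H=f^*$. The body $\mathcal K$ contains the unit ball centered at $(0,2)$ and has diameter less than 5. Functions of $y$ are also regarded as functions of $z=(y,t)$.

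For $\theta\in\mathbb R^\nu$, let $p_\theta$ be the probability density on $\mathcal K$ proportional to $e^{\langle\theta,z\rangle}$. Denote its mean and covariance by $\mu(\theta)$ and $\Sigma(\theta)$.

Starting from $\beta=\rho^2/16$ and $\theta=0$, repeat the following steps.

1. **Estimate.** Set $\beta^+=(1+\rho/(4\sqrt\nu))\beta$. Compute the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of $M^5$ samples from $p_\theta$.

2. **Refresh.** In the first iteration, and later whenever $\beta\ge2\bar\beta$, set $\bar\beta=\beta$. Let $\bar x\in\mathcal N$ be nearest to the $y$-part of $\hat\mu$. Call every oracle at $\bar x$ and define
$$a_J(y)=f_J(\bar x)+\langle\nabla f_J(\bar x),y-\bar x\rangle,\qquad r_J=f_J-a_J\ge0.$$
In other iterations, keep $\bar\beta$ and these functions unchanged.

3. **Test.** Draw fresh samples $z_1,\dots,z_\tau$ from $p_\theta$. For every $J$, obtain a number $w_J$ with
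$$\sum_{j=1}^\tau r_J(z_j)\le w_J\le4\sum_{j=1}^\tau r_J(z_j). \tag{3}$$

4. **Select.** Put each $J\notin S$ in a set $\mathcal W$ independently with probability $q_J=\min\{1,\lambda\beta^+w_J\}$. Define
$$\tilde H(y,t)=t+\sum_{J\notin S}a_J(y)+\sum_{J\in\mathcal W}r_J(y)/q_J.$$

5. **Update.** Let $E=\{z:(z-\hat\mu)^\top\hat\Sigma^{-1}(z-\hat\mu)\le9\rho^2\}$. Find $z'\in E$ that minimizes
$$\beta^+\tilde H(z)+\langle\theta,z\rangle+\tfrac12(z-\hat\mu)^\top\hat\Sigma^{-1}(z-\hat\mu) \tag{4}$$
over $E$ to within $\rho^3$. Set $\theta^+=\theta+\hat\Sigma^{-1}(z'-\hat\mu)$.

If $\beta^+\ge3\nu/\varepsilon$, output the $y$-part of $z'$. Otherwise continue from $(\beta^+,\theta^+)$. The algorithm aborts if a step is undefined or the oracle budget in Theorem 5 is exhausted.

Sampling from $p_\theta$ uses only the oracles in $S$, and Step 5 uses only those in $\mathcal W$.

### 2.2. Assumptions

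*Assumption 1.* The graph is connected, $n\ge2$, and links are reliable. The agents know the graph and share random bits.

*Assumption 2.* The sets $\mathcal X_i^\omega$ are closed and convex, and $\emptyset\ne\mathcal X\subset B$. Each $\phi_i$ is convex and 1-Lipschitz on $\mathbb R^d$.

*Assumption 3.* Agent $i$ can draw independent copies of a random index $\omega_i\in\Theta_i$. For a known $c\ge1$ and all $x\in B$,

$$\operatorname{dist}^2(x,\mathcal X)\le c\sum_{i=1}^n\mathbb E\operatorname{dist}^2(x,\mathcal X_i^{\omega_i}).$$

This is implied by the regularity assumption in [7].

*Assumption 4.* Agent $i$ accesses its data through two oracles. One returns $\phi_i(x)$ and a subgradient that depends only on $x$. The other projects a point onto a sampled component.

## 3. Main Results

The first result bounds the work of the algorithm.

**Theorem 5.** *With probability at least $0.9$, the algorithm outputs $y\in B$ with $f(y)\le f^*+\varepsilon$. It performs $O(L_0)$ refreshes, $O(\sqrt d\,L_0)$ tests, and at most $m^{2/3}(dL_0)^{O(1)}$ further oracle calls. In total, it makes*

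$$O(m\sqrt d\,L_0^2)+(dL_0)^{O(1)}$$

*oracle calls.*

The second result implements it on a network.

**Theorem 6.** *Under Assumptions 1–4, problem (1) can be solved*

*(a) by gossip with $O(n\sqrt d\,L^2)+D(dL)^{O(1)}$ messages;*

*(b) by broadcast with $O(nL+\gamma\sqrt d\,L^3)+D(dL)^{O(1)}$ messages.*

*Each message contains $O(d)$ real numbers, and each agent makes at most $c(dL)^{O(1)}$ oracle calls.*

The third result applies to arbitrary protocols.

**Theorem 7.** *Let $n\ge\max\{2,\sqrt d\}$ and $\varepsilon\le1/(400n^2d)$. On any connected graph, a protocol that solves (1) with at most $Q$ oracle calls per agent needs*

$$\Omega\!\left(n+\Gamma\sqrt{\frac{d}{\log(2Qnd)}}\right)$$

*messages, where $\Gamma=n$ for gossip and $\Gamma=\gamma/(1+\log n)$ for broadcast. This holds for messages of unlimited length, even when every constraint component equals $B$.*

**Corollary 8.** *There is an absolute constant $C$ such that the following hold for $\varepsilon\le1/(400n^2d)$.*

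*(a) If $n\ge D(dL)^C$, the optimal cost among protocols with at most $(ndc/\varepsilon)^C$ oracle calls per agent is $\tilde\Theta(n\sqrt d)$ for gossip and $\tilde\Theta(n+\gamma\sqrt d)$ for broadcast.*

*(b) If $n\ge(dL)^C$, with $c=1$, the randomized first-order oracle complexity of minimizing the average of $n$ convex 1-Lipschitz functions over $B$ to accuracy $\varepsilon$ is $\tilde\Theta(n\sqrt d)$.*

Thus broadcast gains a factor $\tilde\Theta(\min\{\sqrt d,n/\gamma\})$. The size condition in (a) holds, for example, on sufficiently large two-dimensional grids, expanders, and complete graphs.

Independent link failures, as in [7], cost a further logarithm. If each delivery succeeds with probability at least $p$, repeating every transmission $O(L/p)$ times makes all deliveries in Theorem 6 succeed with probability $0.99$.

## 4. Analysis of Convergence Results

We first state the published facts that we use. Let $b$ be the Fenchel conjugate of $\theta\mapsto\log\int_{\mathcal K}e^{\langle\theta,z\rangle}dz$. It is a $\nu$-self-concordant barrier for $\mathcal K$, and

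$$\nabla b(\mu(\theta))=\theta,\qquad\nabla^2b(\mu(\theta))=\Sigma(\theta)^{-1};$$

see [16, 17]. Write $\|v\|_z^2=v^\top\nabla^2b(z)v$, with dual norm $\|\cdot\|_z^*$. For $z\in\operatorname{int}\mathcal K$ and $r=\|z'-z\|_z$, the following hold [23, Sections 4.1–4.2].

- **(F1)** If $r<1$, then $z'\in\operatorname{int}\mathcal K$ and
$$(1-r)^2\nabla^2b(z)\preceq\nabla^2b(z')\preceq(1-r)^{-2}\nabla^2b(z).$$
- **(F2)** If $z'\in\operatorname{int}\mathcal K$, then
$$\langle\nabla b(z')-\nabla b(z),z'-z\rangle\ge r^2/(1+r),$$
$$b(z')-b(z)-\langle\nabla b(z),z'-z\rangle\ge r-\log(1+r).$$
- **(F3)** We have $\|\nabla b(z)\|_z^*\le\sqrt\nu$. If $z'\in\mathcal K$, then $\langle\nabla b(z),z'-z\rangle\le\nu$. If this inner product is also nonnegative, then $r\le3\nu$.

We also need two facts about log-concave distributions.

- **(F4)** A real log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1, $\Pr(\xi\ge0)\ge1/e$, and $\mathbb E\xi^4=O(1)$ [24, Section 5].
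- **(F5)** Suppose a convex body contains a known unit ball and has diameter at most 5. A sample within total variation distance $\delta$ of $p_\theta$ can be generated with a number of membership queries polynomial in $d$, $1/\delta$, and $\log(2+\|\theta\|)$ [18, 25].

Until we count oracle calls, we treat samples from $p_\theta$ as exact.

Let $z(\beta)$ minimize $\beta H+b$, so that

$$-\nabla b(z(\beta))\in\beta\,\partial H(z(\beta)). \tag{5}$$

Call $(\beta,\theta)$ *centered* if $\|z(\beta)-\mu(\theta)\|_{\mu(\theta)}\le\rho$.

**Lemma 9.** *The initial state is centered, and the following hold.*

*(a) $H(z(\beta))\le f^*+\nu/\beta$.*

*(b) $\|z(\beta^+)-z(\beta)\|_{z(\beta)}\le\rho/2$.*

*(c) If $\beta\ge\bar\beta$, then $\|z(\beta)-z(\bar\beta)\|_{z(\bar\beta)}\le3\nu$.*

*(d) If $\psi\ge0$ is concave on $\mathcal K$, then $\psi(z')\le(1+\|z'-z\|_z)\psi(z)$ for $z\in\operatorname{int}\mathcal K$ and $z'\in\mathcal K$.*

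*Proof.* The function $H$ is $\sqrt2$-Lipschitz. For the initial $\beta$, relations (F2) and (5) show that $r=\|z(\beta)-\mu(0)\|_{\mu(0)}$ satisfies $r^2/(1+r)\le8\beta=\rho^2/2$. Hence $r\le\rho$.

Part (a) follows from (5) and (F3).

For (b), write $z=z(\beta)$, $z^+=z(\beta^+)$, and $r=\|z^+-z\|_z$. Monotonicity of $\partial H$, with (F2) and (F3), gives

$$\frac{r^2}{1+r}\le\langle\nabla b(z^+)-\nabla b(z),z^+-z\rangle\le\Big(\frac{\beta^+}{\beta}-1\Big)\langle\nabla b(z),z^+-z\rangle\le\frac{\rho r}4.$$

Thus $r\le\rho/2$.

For (c), comparing the two minimization problems gives $H(z(\beta))\le H(z(\bar\beta))$. By (5), $\langle\nabla b(z(\bar\beta)),z(\beta)-z(\bar\beta)\rangle\ge0$, so (F3) applies.

For (d), let $r=\|z'-z\|_z>0$. The point $z''=z-(z'-z)/r$ lies in $\mathcal K$ by (F1), and $z=(z'+rz'')/(1+r)$. Concavity gives $\psi(z)\ge\psi(z')/(1+r)$. ∎

Within an iteration, write $\mu=\mu(\theta)$ and $\Sigma=\Sigma(\theta)$. We will show that the following conditions hold with high probability:

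$$\|\hat\mu-\mu\|_\mu\le\rho^2,\qquad(1-\rho)\Sigma\preceq\hat\Sigma\preceq(1+\rho)\Sigma, \tag{6}$$

$$\beta^+|\tilde H-H|\le\rho^3\quad\text{on }E. \tag{7}$$

They are enough to follow the path.

**Lemma 10.** *If $(\beta,\theta)$ is centered and (6)–(7) hold, then $(\beta^+,\theta^+)$ is centered, $z'\in\mathcal K$, and $H(z')\le f^*+3\nu/\beta^+$.*

*Proof.* Implied constants in this proof do not depend on $\rho$. Put $z^+=z(\beta^+)$. By Lemma 9(b) and (F1), $\|z^+-\mu\|_\mu\le2\rho$. Hence (6) gives

$$z^+\in E\subset\{z:\|z-\mu\|_\mu\le4\rho\}\subset\mathcal K.$$

Integrating (F1) and using (6), we obtain, for $z\in E$,

$$b(z)=b(\mu)+\langle\theta,z-\mu\rangle+\tfrac12(z-\hat\mu)^\top\hat\Sigma^{-1}(z-\hat\mu)+O(\rho^3),$$
$$\|\nabla b(z)-\theta-\hat\Sigma^{-1}(z-\hat\mu)\|_z^*=O(\rho^2).$$

Thus, on $E$, function (4) differs from $\Phi=\beta^+H+b$ by a constant plus $O(\rho^3)$. It follows that $\Phi(z')-\Phi(z^+)=O(\rho^3)$. By (5) and (F2),

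$$\|z'-z^+\|_{z^+}=O(\rho^{3/2}).$$

Next, $\|\theta^+-\nabla b(z')\|^*_{z'}=O(\rho^2)$. For $r=\|\mu(\theta^+)-z'\|_{z'}$, (F2) gives $r^2/(1+r)=O(\rho^2r)$, so $r=O(\rho^2)$. By (F1),

$$\|z^+-\mu(\theta^+)\|_{\mu(\theta^+)}=O(\rho^{3/2}),$$

which is at most $\rho$ when $\rho$ is small enough.

Finally, $\Phi(z')\le\Phi(z^+)+1$, while convexity and (F3) give $b(z')\ge b(z^+)-\sqrt\nu$. Lemma 9(a) yields $\beta^+(H(z')-f^*)\le\nu+1+\sqrt\nu\le3\nu$. ∎

The number of iterations is $T=O(\sqrt d\,L_0)$. The values of $\beta^+$ are deterministic and at most $6\nu/\varepsilon$. The next lemma shows that the residuals in $S$ control all residuals. It is uniform, so it also applies at points that depend on $S$.

**Lemma 11.** *With probability at least $0.99$ over $S$, for every scheduled $\beta^+$, every $\bar x\in\mathcal N$, and every $y\in B$,*

$$\sum_{J=1}^m\min\{1,\lambda\beta^+r_J(y)\}\le2P\Big(\lambda\beta^+\sum_{J\in S}r_J(y)+2M\Big). \tag{8}$$

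*Proof.* Fix $\beta^+$ and $\bar x,y\in\mathcal N$. Let $V$ be the left side of (8), and let $X$ be the same sum restricted to $S$. Its terms lie in $[0,1]$, so

$$\mathbb Ee^{-X}\le e^{-(1-1/e)V/P}\le e^{-V/(2P)}.$$

Therefore $\Pr(V>2P(X+M))\le e^{-M}$. For large $C_2$, there are at most $T|\mathcal N|^2\le e^M/100$ triples, and we take a union bound.

Moving an arbitrary $y\in B$ to the net changes each of $V$ and $X$ by at most $2\lambda\beta^+\zeta\le1$. This proves (8). ∎

We now show that few functions suffice for an accurate local model.

**Lemma 12.** *Assume (8). Suppose all states so far were centered and all estimates so far satisfied (6). Conditionally on the history through Step 2, with probability at least $1-3/(100T)$, relation (7) holds and $|\mathcal W|\le P^2M^{16}$.*

*Proof.* We first show that the test bounds each residual on the entire ellipsoid

$$E_0=\{z:\|z-\mu\|_\mu\le1/10\}.$$

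Let $z^\circ$ maximize $r_J$ on $E_0$. By convexity, $r_J\ge r_J(z^\circ)$ on a halfspace whose boundary contains $z^\circ$. This boundary is within $1/10$ of a standard deviation of the mean of $p_\theta$. By (F4), the halfspace has probability at least $1/e-1/10>1/4$. Hence, except with probability $m(3/4)^\tau\le1/(100T)$,

$$0\le r_J\le w_J\quad\text{on }E_0\text{ for every }J. \tag{9}$$

We next bound the residuals in $S$. Define

$$\psi_0(y,t)=t-g(y),\qquad\psi(y,t)=t-\sum_{J\in S}a_J(y)=\psi_0(y,t)+\sum_{J\in S}r_J(y).$$

Both functions are nonnegative on $\mathcal K$. The first is concave and the second is affine. Since $\psi_0=H-f$, Lemma 9(a) gives $\psi_0(z(\bar\beta))\le\nu/\bar\beta$.

Let $\bar\mu$ be the empirical mean at the last refresh. The points $\bar\mu$ and $z(\bar\beta)$ are within distance 1 in either local norm, as are $\mu$ and $z(\beta)$. Lemma 9(d) and the choice of $\bar x$ give

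$$\psi(\bar\mu)\le2\nu/\bar\beta+2\zeta\le3\nu/\bar\beta.$$

Apply Lemma 9(d) along the sequence $\bar\mu,\ z(\bar\beta),\ z(\beta),\ \mu$, using Lemma 9(c) for the middle step. This gives

$$\psi(\mu)\le4(1+3\nu)\psi(\bar\mu)\le48\nu^2/\bar\beta.$$

Since $\beta^+\le4\bar\beta$ and $\psi$ is affine,

$$\mathbb E\Big[\beta^+\sum_{j=1}^\tau\sum_{J\in S}r_J(z_j)\Big]\le\tau\beta^+\psi(\mu)\le192\nu^2\tau\le M^3.$$

The quantity in brackets is therefore at most $M^5$, except with probability $M^{-2}$. In that case, (3) and (8) imply

$$\sum_{J\notin S}q_J\le8P(\lambda M^5+2\tau M)\le P\lambda M^6=P^2M^{14}. \tag{10}$$

Condition on a test for which (9) and (10) hold. Markov's inequality gives the bound on $|\mathcal W|$, except with probability $M^{-2}$. For fixed $z\in E_0$,

$$\beta^+(\tilde H(z)-H(z))=\sum_{J:\,0<q_J<1}\beta^+r_J(z)\Big(\frac{\mathbf 1_{\{J\in\mathcal W\}}}{q_J}-1\Big).$$

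The terms are independent, have mean zero, and are bounded by $1/\lambda$ in absolute value. Their total variance is at most $\sum_Jq_J/\lambda^2\le M^{-2}$. By Bernstein's inequality, the sum exceeds $\rho^3/2$ in absolute value with probability at most $2\exp(-\rho^6M^2/10)$.

By (9) and convexity, $r_J$ is $20w_J$-Lipschitz in $\|\cdot\|_\mu$ on the ball of radius $1/20$ about $\mu$. This ball contains $E$. The sum above is thus $20m$-Lipschitz on $E$. A net of $E$ with mesh $\rho^3/(40m)$ can be chosen with at most $e^M$ points. A union bound proves (7), except with probability $M^{-2}$ when $C_2$ is large.

The total failure probability is at most $1/(100T)+3M^{-2}\le3/(100T)$. ∎

*Proof of Theorem 5.* By (F4) and Chebyshev's inequality, applied in coordinates where $\Sigma=I$, condition (6) fails in a given iteration with probability at most $M^{-2}\le1/(100T)$. Also, $|S|\le100m^{2/3}$ with probability at least $0.99$.

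By Lemmas 9–12 and induction, with probability at least $0.94$ all states are centered, all size bounds hold, and the output satisfies $f(y)\le H(z')\le f^*+\varepsilon$.

We count oracle calls on this event. The objective (4) varies by $O(d/\varepsilon)$ on $E$, by (7) and (F3). The ellipsoid method therefore performs Step 5 with $O(d^2L_0)$ calls to each oracle in $\mathcal W$.

To apply (F5), we bound $\theta$. Consecutive means are within local distance $1/2$, so after $j$ iterations $\Sigma(\theta)\succeq4^{-j}\Sigma(0)$. Since $\mathcal K$ contains a unit ball, (F3) at $\mu(0)$ gives $\Sigma(0)\succeq(3\nu)^{-2}I$. Each increment satisfies $\|\theta^+-\theta\|_\mu^*\le1$. Consequently, $\log(2+\|\theta\|)=O(T+\log d)$.

All samples can now be generated with total variation error at most $0.01$ using $(dL_0)^{O(1)}$ membership queries. Each query costs $|S|$ oracle calls. Thus the calls outside refreshes and tests number at most $m^{2/3}(dL_0)^{O(1)}$.

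There are $O(L_0)$ refreshes, each costing $m$ calls, and $T$ tests, each costing $m\tau$ calls. The total bound follows from $m^{2/3}A\le m+A^3$ for $A\ge0$. ∎

To return to problem (1), we replace the random constraints by a penalty.

**Lemma 13.** *Let each agent draw $O(cdL)$ components, and let $\Delta_i(x)$ be the largest distance from $x$ to a component drawn by agent $i$. Put*

$$F_i=\phi_i+2n\sqrt{2nc}\,\Delta_i.$$

*With probability at least $0.99$, every point that minimizes $\sum_iF_i$ over $B$ to within $n\varepsilon/2$ is an $\varepsilon$-solution of (1).*

*Proof.* Fix $x\in B$ with $u=\operatorname{dist}(x,\mathcal X)>0$. Let $p_i$ be the probability that $\operatorname{dist}(x,\mathcal X_i^{\omega_i})>u/\sqrt{2nc}$. Every component contains $\mathcal X$, so Assumption 3 gives

$$u^2/c\le u^2\sum_ip_i+u^2/(2c).$$

Hence $\sum_ip_i\ge1/(2c)$. If each agent draws $N_0$ components, the probability that none is this far from $x$ is at most $e^{-N_0/(2c)}$.

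Take a union bound over a $\delta$-net of $B$, with $\delta=\varepsilon/(8\sqrt{2nc})$ and $N_0=O(cdL)$. With probability at least $0.99$, every $x\in B$ then satisfies

$$\operatorname{dist}(x,\mathcal X)\le\sqrt{2nc}\,\big(\max_i\Delta_i(x)+2\delta\big).$$

Since $\min_B\sum_iF_i\le\phi^*$, a point as in the statement satisfies

$$\phi(x)-\phi^*+2n\operatorname{dist}(x,\mathcal X)\le n\varepsilon.$$

Lipschitz continuity gives $\phi(x)-\phi^*\ge-n\operatorname{dist}(x,\mathcal X)$. These two inequalities prove the claim. ∎

*Proof of Theorem 6.* Each agent obtains values and subgradients of $F_i$ from its own oracles. Subtract $F_i(0)$ and divide all functions by $n(1+2n\sqrt{2nc})$. Their Lipschitz constants now sum to at most 1, and the accuracy required by Lemma 13 is $e^{-O(L)}$.

We next construct a spanning tree. Partition the agents into $\gamma$ stars centered at a minimum dominating set. Contract the stars and take a breadth-first tree rooted at the star containing agent 1. Represent each of its edges by an edge of the original graph. Together with the stars, these edges form a spanning tree. Rooted at agent 1, it has depth at most $3D+2$ and at most $3\gamma+1$ internal vertices.

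List the agents in depth-first preorder. Divide the list into $m$ consecutive groups, possibly empty, of size at most $\lceil n/m\rceil$. Let $f_J$ be the sum of the normalized functions in group $J$. Choose $m=(dL)^{O(1)}$ so large that the further oracle calls in Theorem 5 number at most $m$. Then $L_0=O(L)$, and agent 1 runs the algorithm.

Let $\mathcal T_J$ consist of group $J$ and its ancestors. Any ancestor outside the group is an ancestor of its first member, so $\mathcal T_J$ has $O(D)$ additional vertices. An oracle call to $f_J$ sends a point down $\mathcal T_J$ and sums the answers on the way back. It costs $O(n/m+D)$ messages.

A refresh therefore costs $O(n+mD)$ messages, as do all the further calls together. A test costs $O(\tau(n+mD))$ messages. This proves (a).

For (b), only the tests change. Each agent stores its own tangent at a refresh. The internal vertices relay the test points with $O(\gamma\tau)$ broadcasts. Agent $i$ then computes the sum $R_i\ge0$ of its own residuals at these points. To obtain (3), we must estimate $\sum_{i\in J}R_i$ for every group.

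Consider an internal vertex $v\in\mathcal T_J$, and let $R$ be the sum of $R_i$ over its leaf children in $J$. We estimate $R$ by exponential minima, as in [26]. Each such child with $R_i>0$ draws an exponential variable of rate $R_i$. The children take turns in a shared random order. A child speaks only if its variable is below the current minimum, and $v$ then broadcasts the new minimum. The expected number of records is at most $1+\log n$.

If $R=0$, nobody speaks and the estimate is zero. Otherwise, the minimum is exponential with rate $R$. After $O(L)$ repetitions, twice the reciprocal of the average minimum lies in $[R,4R]$. By exponential tail bounds, this holds for all estimates in the execution with probability at least $0.99$.

Vertex $v$ adds this estimate, its own residual if $v\in J$, and the reports for $J$ from its internal children. It sends the result to its parent. The root obtains (3).

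There are $O(\gamma+mD)$ pairs $(v,J)$, so a test costs $O((\gamma+mD)L^2)$ broadcasts in expectation. Including message counts in the reports lets the root abort once the total exceeds 100 times its expected bound. To bound the last test as well, stop any search for a minimum after $O(L)$ records. By the Chernoff bound for record counts in a random order, this changes the execution with probability at most $0.01$. The overall success probability exceeds $2/3$, which proves (b). ∎

This completes the upper bounds. We next show that their leading terms are necessary.

## 5. Lower Bounds Analysis

In this section every constraint component equals $B$, so Assumption 3 holds with $c=1$. Fix a protocol as in Theorem 7, and let $N$ be its cost. We begin with the familiar obstruction from averaging; compare [12].

**Lemma 14.** *We have $N\ge n/5$.*

*Proof.* Choose independent uniform numbers $u_i\in\{0,1/4,1/2,3/4\}$. Let $\phi_i(x)=(x_1-u_i)^2/6$ for $|x_1-u_i|\le3$, extended by its tangents outside this interval. An $\varepsilon$-solution satisfies

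$$\Big|x_1-\frac1n\sum_iu_i\Big|\le\sqrt{6\varepsilon}<\frac1{8n}.$$

It therefore determines $\sum_iu_i$.

Fix $i\ne1$, the random bits, and all other inputs. All values of $u_i$ for which agent $i$ stays silent lead to the same output, and that output is correct for at most one of them. Thus agent $i$ speaks with probability at least $2/3-1/4$. Summing gives $N\ge5(n-1)/12\ge n/5$. ∎

There is a probability distribution $\pi$ on the agents under which each single agent, and the set of recipients of each single message, has weight at most $1/\Gamma$. For gossip, take the uniform distribution. For broadcast, the fractional domination number is at least $\gamma/(1+\log n)$ [27]. Linear programming duality then gives a distribution under which every closed neighborhood has weight at most $1/\Gamma$.

We may assume $N\le nd$. Set

$$\eta^2=\frac{4\log(600Qn^2d^2)}d,\qquad k=\Big\lfloor\frac1{4\eta}\Big\rfloor.$$

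If $k=0$, Theorem 7 follows from Lemma 14. Otherwise, put $s=k^{-1/2}$ and $\sigma=2\eta^2ks$.

Choose uniformly random orthonormal vectors $v_1,\dots,v_k$. Independently, draw agents $h_1,\dots,h_k$ i.i.d. from $\pi$. Define

$$\ell_1(x)=s-\langle v_1,x\rangle,\qquad\ell_j(x)=\langle v_{j-1}-v_j,x\rangle\quad(2\le j\le k).$$

For $0\le l\le k$, let

$$U_l(x)=\max\{\langle w,x\rangle:\|w\|\le1,\ |\langle w,v_j\rangle|\le\eta\text{ for all }j\le l\},$$

$$\phi_i^l(x)=\tfrac12\max\{\sigma,\ 2\eta U_l(x),\ \ell_j(x)\text{ for }j\le l\text{ with }h_j=i\}.$$

The hard instance is $\phi_i=\phi_i^k$. These functions are convex and 1-Lipschitz. The oracle differentiates the first active term in the displayed order. For $U_l$, it uses the maximizing vector $w$ of least norm.

At $x^*=s\sum_jv_j\in B$, every $\ell_j$ vanishes and $U_k(x^*)\le\eta ks$. Hence every $\phi_i$ attains its lower bound $\sigma/2$ at $x^*$. Since $n\varepsilon\le\sigma/2$, an $\varepsilon$-solution has $\ell_j(x)\le2\sigma$ for all $j$. Summing these inequalities gives

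$$\langle v_k,x\rangle\ge s-2k\sigma\ge3s/4>2\eta\ge\eta\|x\|. \tag{11}$$

The next lemma shows that the later vectors remain hidden from an agent that does not hold the next link of the chain.

**Lemma 15.** *Let $l<k$ and $i\ne h_{l+1}$. Let $x_\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_l$. If*

$$|\langle v_j,x\rangle|\le\eta\|x_\perp\|\quad\text{for all }j>l, \tag{12}$$

*then the oracles for $\phi_i$ and $\phi_i^l$ agree at $x$.*

*Proof.* The least-norm maximizer defining $U_l(x)$ lies in the span of $v_1,\dots,v_l,x_\perp$, because projection onto that span preserves its feasibility and value. By (12), it is also feasible for $U_k$. Thus $U_k(x)=U_l(x)$, with the same least-norm maximizer.

Moreover, $U_l(x)\ge\|x_\perp\|$. For $j\ge l+2$, we obtain

$$\ell_j(x)\le2\eta\|x_\perp\|\le2\eta U_k(x).$$

Such a term is never the first active one, and agent $i$ does not hold $\ell_{l+1}$. ∎

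*Proof of Theorem 7.* We simulate the protocol centrally. To *activate* an agent is to run it forward on the assumption that it receives nothing further, recording the messages it would send. This takes at most $Q$ oracle calls.

First activate every agent. Then repeatedly deliver the earliest recorded messages, discard the recipients' later plans, and activate those recipients from that time. This reproduces the execution, including any use of silence or timing. There are at most $n+nN$ activations, and the $\pi$-weights of the activated agents sum to at most $1+N/\Gamma$.

Now define an ideal run with a level $l$, initially zero. At the start of an activation of agent $i$, increase $l$ for as long as $l<k$ and $h_{l+1}=i$. Answer all calls of that activation using $\phi_i^l$. Enforce the limits of $Q$ calls per activation and $N$ messages in this run as well.

Given the history of the ideal run at level $l$, each $v_j$ with $j>l$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_l$. This subspace has dimension at least $d/2$. By the standard spherical cap bound, (12) fails at a given query with probability at most $2ke^{-\eta^2d/4}$.

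Counting the output as a query, there are at most $3Qn^2d$ queries. Thus (12) holds at all of them with probability at least $0.99$. On this event, Lemma 15 shows that the real and ideal runs coincide. By (11), they can succeed only if level $k$ is reached.

Let stage $l$ consist of the comparisons of agents with $h_{l+1}$. Until a match occurs, the sequence of compared agents is determined by the random bits, the vectors, and $h_1,\dots,h_l$. It is therefore independent of $h_{l+1}$.

Call a stage *cheap* if it is completed and its compared agents have total weight at most $1/10$. Each stage is cheap with probability at most $1/10$. By Markov's inequality, the probability of at least $k/2$ cheap stages is at most $1/5$.

Each activation causes one initial comparison, and each match causes at most one more. The total weight of all comparisons is thus at most $1+(N+k)/\Gamma$. If this were at most $k/20$, reaching level $k$ would require at least $k/2$ cheap stages. The success probability would then be at most $1/5+1/100$, a contradiction. Hence

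$$\Gamma k/20<N+k+\Gamma\le N+2n\le11N,$$

where the last inequality uses Lemma 14. Since $k\ge1/(8\eta)$, this bound and Lemma 14 prove the theorem. ∎

*Proof of Corollary 8.* In (a), the size condition absorbs the additive terms of Theorem 6. Also $\log Q=O(L)$, so Theorem 7 gives matching bounds.

For (b), the upper bound is Theorem 5. Conversely, a centralized algorithm with $Q\le nd$ calls gives a gossip protocol on the complete graph with at most $2Q$ messages. Theorem 7 yields $Q=\Omega\big(n\sqrt{d/\log(2nd)}\big)$. ∎

## 6. Conclusion

We have determined the message complexity of high-accuracy constrained convex optimization on large networks, up to logarithmic factors. Gossip needs $n\sqrt d$ messages and broadcast needs $n+\gamma\sqrt d$. The advantage anticipated in [7] therefore grows with the number of agents per dominating vertex until it reaches $\sqrt d$. The regularity constant of the random constraints affects communication only through its logarithm.

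Our protocols use exact subgradients, a known graph, and synchronous slots without collisions, and our lower bound concerns oracle access to the local functions. We have not optimized the polynomial in the additive term. The optimal cost on small networks, and on networks whose diameter is close to their size, is not determined here.
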